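# THE EXACT PRICE OF ORDER-ONLY PREFERENCES FOR DISTRIBUTION-LEVEL OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference labels often record which response is better but not by how much. Such labels cannot identify the optimizer of a KL-regularized objective. We determine exactly what they cost when the objective also contains a concave distribution-level term, for background rewards in $[0,1]$ and regularization $\beta$. (i) The minimax regret is $\beta\log\big(2\beta\sinh\frac1{2\beta}\big)$. Reference-tilted IPO approaches this value geometrically when its comparisons are refreshed at every anchor. With one correction to the tilt, it attains the exact minimax value for every number of responses. (ii) Both the refresh and the injection site matter. Tilting on the best fixed set of comparisons costs between two and three times as much, which is also the worst-case cost of discarding the comparisons. Ranking refreshed pairs by the combined score can cost twice the optimum as $\beta\to0$, and a closed-form ranking rule removes this loss.

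## 1 INTRODUCTION

Goals such as diversity and calibration depend nonlinearly on a policy's response distribution. Anonymous (2027), hereafter *the source*, adds such goals to preference training by linearizing them at an anchor policy and injecting the resulting reward into the preference loss. Its main construction tilts the reference policy. The tilt is *faithful*, meaning that it recovers the surrogate optimizer, provided the untilted loss already recovers the background optimizer (Proposition 4 there).

This proviso requires labels that carry reward magnitudes. Labels obtained by preferring the higher-scoring response do not. Rescaling the score leaves them unchanged but moves the optimizer, so no *order-only* rule is faithful at all scales (Lemma 6 there). That observation does not measure the loss, and it does not distinguish one order-only method from another. We therefore ask:

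> *How much of the joint objective must be lost when labels reveal only an order, and which injection loses the least?*

We give an exact answer. For $z>0$, define

$$\psi(z)=\log\frac{\sinh(z/2)}{z/2},\qquad h(z)=\psi(z)+z\psi'(z), \tag{1}$$

with $\psi(0)=h(0)=0$. With $N$ responses, the minimax regret is

$$\Gamma_N=\beta\Big[\psi\Big(\frac1\beta\Big)-\psi\Big(\frac1{N\beta}\Big)\Big],\qquad\text{which increases to}\qquad \Gamma_\infty=\beta\,\psi\Big(\frac1\beta\Big). \tag{2}$$

The lower bound holds for every method, even one given the full ranking of a single annotator. The upper bound holds for every population of annotators and every smooth concave distribution-level objective, whatever its weight. Table 1 compares the injections.

Table 1: Worst-case limiting regret with an unrestricted number of responses. At $\beta=0.1$, the first two rows equal $0.270$ and the next two equal $0.670$.

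| Method | Regret | $\beta\to0$ | $\beta\to\infty$ |
|---|---|---|---|
| Best possible (Corollary 1) | $\beta\psi(1/\beta)$ | $1/2$ | $\sim1/(24\beta)$ |
| Tilted IPO, refreshed pairs (Proposition 2) | $\beta\psi(1/\beta)$ | $1/2$ | $\sim1/(24\beta)$ |
| Tilting, best fixed comparisons (Proposition 3) | $\beta h(1/\beta)$ | $1$ | $\sim1/(8\beta)$ |
| Ignoring the labels (Proposition 3) | $\beta h(1/\beta)$ | $1$ | $\sim1/(8\beta)$ |
| Combined-score IPO, refreshed pairs (Proposition 4) | $\ge1-O(\beta\log\frac1\beta)$ | $\ge1$ | not determined |

The closest earlier guarantee is due to Gölz et al. (2025), who show that Nash learning has optimal multiplicative distortion under Bradley–Terry labels. Their bound diverges as labels become deterministic, and it concerns expected utility alone. We treat deterministic annotators, evaluate the regularized objective itself, and allow a distribution-level term. Appendix A discusses related work, and Appendices B–D contain all proofs.

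## 2 FORMULATION & OBJECTIVE

Let $\rho$ be a distribution on a finite prompt space, let $\mathcal Y$ contain $N\ge2$ responses, and let $\pi_{\rm ref}$ have full support. Policies range over the full tabular class. Write $b=1/\beta$ and $\langle f,\pi\rangle=\mathbb E_{x\sim\rho}\sum_yf(x,y)\pi(y\mid x)$, and let $\mathrm{KL}_\rho$ denote relative entropy averaged over prompts. The joint objective and the *regret* are

$$J(\pi)=\langle r_{\mathcal D},\pi\rangle-\beta\,\mathrm{KL}_\rho(\pi\|\pi_{\rm ref})+\Omega(\pi),\qquad \mathrm{Reg}(\pi)=\max_\nu J(\nu)-J(\pi). \tag{3}$$

The Gibbs policy of a score $s$ is $G(s)\propto\pi_{\rm ref}\,e^{bs}$, normalized at each prompt.

**The Distribution-Level Objective.** The *linearization reward* $r_\Omega(\pi)$ is the gradient of $\Omega$ at $\pi$ under the pairing above. With $\operatorname{osc}$ denoting maximum minus minimum over responses, put

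$$\|f\|^2=\mathbb E_x\big[(\operatorname{osc}f(x,\cdot))^2\big],\qquad d(\pi,\nu)^2=\mathbb E_x\|\pi(\cdot\mid x)-\nu(\cdot\mid x)\|_1^2 .$$

**Assumption 1.** *$\Omega$ is concave and differentiable, and $\|r_\Omega(\pi)-r_\Omega(\nu)\|\le L\,d(\pi,\nu)$ for all $\pi,\nu$.*

We make this assumption throughout. A concave objective satisfying the source's regularity conditions satisfies it with $L=2B^2L_\Omega$, in the source's notation. Two of the source's examples appear in our lower bounds. Both have the form

$$\Omega(\pi)=-\tfrac\lambda2\,\mathbb E_x\big\|\mathbb E_{y\sim\pi(\cdot\mid x)}\phi(x,y)\big\|_2^2 .$$

For *diversity*, $\phi$ is a unit-norm embedding. For *per-prompt reliability*, $\phi$ is a scalar confidence gap.

**Order-Only Labels.** At each prompt, a random annotator $\omega$ has a strict ranking $\succ_\omega$ of $\mathcal Y$ and a utility $u_\omega(x,\cdot)\in[0,1]$ that is nonincreasing down that ranking. The background reward is $r_{\mathcal D}=\mathbb E_\omega u_\omega$. Annotators label pairs according to their rankings. This gives the preference kernel $\mathcal P(y\succ y'\mid x)=\Pr_\omega(y\succ_\omega y')$, with $\mathcal P(y\succ y\mid x)=\frac12$. The *win rate* against a policy $\pi$ is

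$$w_\pi(x,y)=\sum_{y'}\mathcal P(y\succ y'\mid x)\,\pi(y'\mid x).$$

A reward model or verifier with fixed tie-breaking is the case of one annotator. Utilities of range $W$ reduce to this setting on dividing $J$ by $W$.

An *order-only method* may know $\rho$, $\pi_{\rm ref}$, $\beta$, $\Omega$ and the distribution of rankings, but not the utilities. It may randomize, in which case we measure expected regret.

## 3 THE PRICE OF ORDER-ONLY LABELS

### 3.1 The Minimax Policy for One Ranking

Consider one prompt with reference $\mu$, one annotator with ranking $1\succ2\succ\dots\succ N$, and $\Omega=0$. Define a policy $\pi^\circ$ by its cumulative masses:

$$\pi^\circ(\{1,\dots,j\})=\beta\log\Big(1+(e^{b}-1)\,\mu(\{1,\dots,j\})\Big),\qquad j=0,\dots,N. \tag{4}$$

The right side is the optimal regularized value when the reward is one on the top $j$ responses and zero elsewhere.

**Proposition 1** (Minimax policy and lower bound)**.**

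1. *In this setting, $\pi^\circ$ is the unique minimax policy, and randomization does not improve on it. Its worst-case regret is*
$$\beta\,\mathrm{KL}(\pi^\circ\|\mu)=\beta\Big[\psi(b)-\sum_i\pi_i^\circ\,\psi(b\pi^\circ_i)\Big]. \tag{5}$$
2. *This value is at most $\Gamma_N$, with equality when $\mu_i\propto e^{bi/N}$.*
3. *Take any prompt distribution, reference policy and objective $\Omega$. Each response can be split into $n$ copies, which $\Omega$ does not distinguish, so that every order-only method has worst-case regret at least $\Gamma_n$.*

By part 3, no choice of distribution-level objective lowers the price below $\Gamma_\infty$ once many responses can share the same features.

### 3.2 Iterative Optimization with Refreshed Comparisons

We next show that no concave objective raises the price. Algorithm 1 with $c=0$ idealizes the source's nested reference-tilting IPO. The variant $c=1$ adds a correction of size at most $\pi_t(y\mid x)^2/(24\beta)$ to the tilt.

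**Algorithm 1** Reference-tilted IPO with refreshed comparisons

**Require:** $\pi_0=\pi_{\rm ref}$, steps $\alpha_t\in(0,1]$, accuracy $\varepsilon\ge0$, switch $c\in\{0,1\}$. For $t=0,\dots,T-1$:

1. Draw pairs independently from $\pi_t$ and label them by $\mathcal P$.
2. Set $g_t=r_\Omega(\pi_t)-c\,\beta\,\psi(b\pi_t)$, with $\psi$ applied entrywise.
3. Let $\pi_t^*$ minimize the population IPO loss with reference $G(g_t)$. Obtain a full-support policy $\nu_t$ with $\beta\,\mathrm{KL}_\rho(\nu_t\|\pi^*_t)\le\varepsilon$.
4. Set $\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\nu_t$.

By Lemma 2 in Appendix B, $\pi_t^*=G(w_{\pi_t}+g_t)$. Step 3 therefore asks for an $\varepsilon$-optimal solution of the KL-regularized problem with that reward.

**Proposition 2** (Refreshed tilting attains the price)**.** *Let $k_t=\mathrm{KL}_\rho(\pi_t\|\pi_t^*)$ and $M=\max\{1,(L+2)/\beta\}^2$. Put $\Gamma=\Gamma_\infty$ if $c=0$ and $\Gamma=\Gamma_N$ if $c=1$. For every population of annotators,*

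$$\mathrm{Reg}(\pi_T)\le\Gamma+\beta k_T+(1+\beta)\sqrt{k_T/2}. \tag{6}$$

*The constant step $\alpha_t=1/(2M)$ gives*

$$k_T\le\frac{2+\|r_\Omega(\pi_{\rm ref})\|}{\beta}\,e^{-T/(4M)}+\frac{8M\varepsilon}{\beta}. \tag{7}$$

*Any steps with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$ give $\limsup_Tk_T\le8M\varepsilon/\beta$.*

**Corollary 1** (Exact price)**.** *The minimax regret of order-only methods over all instances with $N$ responses is $\Gamma_N$. Over all finite response spaces it is $\Gamma_\infty$, and Algorithm 1 with $c=\varepsilon=0$ attains this value in the limit.*

**Why win rates against the anchor are the right reward.** Lay the responses along $[0,1]$ from best to worst, giving each an interval of length $\pi(y)$. At position $u$, the win rate against $\pi$ is $1-u$, up to rounding to the interval's midpoint. The extreme rewards are the thresholds $\mathbf 1[u\le H]$, for which the error of the win rate is $\mathbf 1[u\le H]+u-1$. The map $u\mapsto u+\mathbf 1[u\le H]$ moves the initial piece of the interval to its end. Hence the error is uniform on an interval of length one for every threshold and every policy, including any policy to which $\Omega$ leads. The function $\psi$ is the cumulant generating function of this uniform law after centering.

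## 4 COMPARING THE INJECTION SITES

### 4.1 The Reference Site with Fixed Comparisons

Reference tilting allows one preference dataset to serve many distribution-level objectives. To model this use, fix any comparisons, weights and link before $\Omega$ is chosen. Suppose that the untilted population loss has a unique full-support minimizer, and write it as $G(\hat r)$.

By Lemma 4 of the source, tilting by $g$ moves the minimizer to $G(\hat r+g)$. The source's scheme with exact solves and steps $2/(t+2)$ is then conditional gradient for (3) with $\hat r$ in place of $r_{\mathcal D}$. By Proposition 1 there and strict concavity, it converges to the maximizer $\hat\pi$ of that objective.

**Proposition 3** (Exact price of reuse)**.** *Fix one prompt, any reference policy and one ranking. For every $\hat r$ and $r_{\mathcal D}$,*

$$\sup_\Omega\mathrm{Reg}(\hat\pi)=\beta\,h\big(b\operatorname{osc}(r_{\mathcal D}-\hat r)\big). \tag{8}$$

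*The supremum is unchanged if $\Omega$ is restricted to per-prompt reliability objectives. Consequently,*

$$\min_{\hat r}\ \sup_{\Omega,\,r_{\mathcal D}}\mathrm{Reg}(\hat\pi)=\beta\,h\Big(\frac{N-1}{N\beta}\Big), \tag{9}$$

*whereas $\hat r=0$ has worst-case regret $\beta h(1/\beta)$. For every $\beta>0$,*
$$2\Gamma_\infty<\beta h(1/\beta)<3\Gamma_\infty .$$

Thus, as $N$ grows, the best fixed order-only dataset offers no worst-case advantage over ignoring the labels.

**Weight site.** The cause is the fixed loss. If the stored pairs were drawn independently from a full-support policy $q$, then the weights $\pi_t(y)\pi_t(y')/(q(y)q(y'))$ reproduce the population loss of Algorithm 1. Composing the weight and reference sites therefore restores the optimal price at the population level, although these weights can be large.

### 4.2 The Comparison Site

The source's combined-score injection leaves the reference untilted and labels candidates by the order of $r_{\mathcal D}+r_\Omega(\pi_t)$. Consider it with the IPO link, two independent candidates from $\pi_t$, fixed tie-breaking and exact solves. When $\Omega=0$, this is Algorithm 1 with $c=0$, so its limiting regret is below $1/2$. An arbitrarily weak diversity term can destroy that guarantee.

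**Proposition 4** (Combined-score IPO overshoots)**.** *Let $\beta\le1/16$. For every sufficiently small $\lambda>0$, there is a one-prompt instance with a diversity objective of weight $\lambda$ that has the following properties. The combined score has oscillation at most $\beta$ at every anchor, and $\mathrm{Reg}(\pi_{\rm ref})\le\beta$. From every full-support initial policy, and for all steps with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, the scheme above satisfies*

$$\liminf_{t\to\infty}\mathrm{Reg}(\pi_t)\ge1-\beta\big(4\log(1/\beta)+7\big).$$

In this instance, the diversity term always ranks first the least probable member of a group of equally good responses. That member wins almost all its comparisons, however much mass the group already holds. The group keeps growing, and the policy ends far from the reference.

Replacing win rates by the closed form (4) repairs the comparison site.

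**Proposition 5** (An optimal comparison-site rule)**.** *Suppose that $r_{\mathcal D}+r_\Omega(\pi)$ has oscillation at most one at every prompt and every anchor. At round $t$, rank the responses by this score at $\pi_t$, and let $\pi_t^\circ$ be given by (4) at each prompt with $\mu=\pi_{\rm ref}(\cdot\mid x)$. Set $\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\pi_t^\circ$ with $\alpha_t=2/(t+2)$. Then, for $T\ge1$,*

$$\mathrm{Reg}(\pi_T)\le\Gamma_N+\frac{4L}{T+2}.$$

With $L=2B^2L_\Omega$, the second term is exactly the source's rate for faithful solves. The first term cannot be reduced, by Proposition 1.

The rule also fits the preference-loss interface. The score $\bar r=\beta\log(\pi_t^\circ/\pi_{\rm ref})$ depends on the combined score only through its order. DPO on all pairs with label probabilities $\sigma(\bar r(y)-\bar r(y'))$, where $\sigma$ is the logistic function, has minimizer $\pi_t^\circ$ by Lemma 6(ii) of the source. Unlike Algorithm 1, however, this rule needs quantiles under the reference policy.

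**Scope.** Our results are worst-case statements about tabular policies and population losses, and we report no experiments. They assume a concave $\Omega$, a known bound on the utility range, and labels consistent with each annotator's utility. Proposition 4 concerns two candidates per comparison and is informative only for small $\beta$.

# Appendix

## A RELATED WORK

### A.1 Ordinal Feedback and Distortion

Measuring the utility lost to ordinal information goes back to Procaccia & Rosenschein (2006), and Caragiannis et al. (2017) study an additive version. Whitfill & Slocum (2025) show that ordinal feedback cannot in general identify the best model.

Our population model follows Gölz et al. (2025), with deterministic choices in place of Bradley–Terry choices. At inverse temperature $\gamma$, they prove that Nash learning has the optimal ratio $\frac\gamma2\coth\frac\gamma2$ against the best policy in a KL ball. Halpern et al. (2026) survey this line, and Brodkey et al. (2026) give groupwise guarantees. Our criterion is additive and charges for KL, so the results are not formally comparable.

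For $\Omega=0$, their style of argument can be adapted to our criterion. Combining the equilibrium inequality with $r_{\mathcal D}(y)-r_{\mathcal D}(y')\le\mathcal P(y\succ y')$ gives regret at most $1/2$. Corollary 1 gives the exact value, which is strictly below $\min\{1/2,1/(24\beta)\}$.

### A.2 On-Policy and Rank-Based Preference Optimization

Azar et al. (2023) identify the population minimizer of IPO. Calandriello et al. (2024) show that the fixed point of online IPO is the regularized Nash equilibrium of Munos et al. (2023). That equilibrium is the fixed point of Algorithm 1 when $\Omega=0$ and $c=0$. Chen et al. (2026) study how the sampling distribution affects IPO and its iterates. Gui et al. (2024) derive the quantile-based policy that optimally trades KL against win rate over the reference. We do not claim on-policy IPO or reference tilting as new. Our contribution is their exact regret for the unobserved cardinal objective, the matching lower bound, and the separations between injections.

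### A.3 Proof Techniques

Proposition 1 uses the classical equalizer and least-favourable-prior argument. Equation (4) is the greedy vector of Edmonds (1970) for a concave function of the reference measure. The potential $k_t$ is the Lyapunov function for perturbed best-response dynamics in stable games (Hofbauer & Sandholm, 2007), used here in discrete time. The function $h$ is the logarithm of the ratio of Specht (1960), evaluated at $e^z$. The recursion in Proposition 5 is the usual conditional-gradient one, as in the source.

## B PRELIMINARY IDENTITIES

We suppress the prompt when an argument is pointwise. Let $\Phi(s)=\beta\log\mathbb E_{\pi_{\rm ref}}e^{bs}$. Substituting the definition of $G$ gives

$$\mathbb E_\pi s-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})=\Phi(s)-\beta\,\mathrm{KL}(\pi\|G(s)), \tag{10}$$

$$\mathrm{KL}(\pi\|G(s+f))=\mathrm{KL}(\pi\|G(s))-b\,\mathbb E_\pi f+\log\mathbb E_{G(s)}e^{bf}. \tag{11}$$

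Concavity gives $\Omega(\nu)-\Omega(\pi)\le\langle r_\Omega(\pi),\nu-\pi\rangle$. Applying (10) to both $\nu$ and $\pi$ and maximizing over $\nu$ yields

$$\mathrm{Reg}(\pi)\le\beta\,\mathrm{KL}_\rho\big(\pi\,\|\,G(r_{\mathcal D}+r_\Omega(\pi))\big), \tag{12}$$

with equality when $\Omega$ is affine. We also use three standard inequalities:

- the pairing bound $|\langle f,\pi-\nu\rangle|\le\frac12\|f\|\,d(\pi,\nu)$;
- Pinsker's inequality, $d(\pi,\nu)^2\le2\,\mathrm{KL}_\rho(\pi\|\nu)$;
- the lemma of Hoeffding (1963), $\log\mathbb Ee^{f}\le\mathbb Ef+(\operatorname{osc}f)^2/8$.

**Lemma 1** (The functions $\psi$ and $h$)**.** *On $[0,\infty)$, $\psi$ is nonnegative and strictly convex, with $0\le\psi'<\frac12$. The function $h$ is increasing, and $z\psi(z)$ is convex. An interval $I$ of length $p$ and midpoint $m$ satisfies*

$$\int_Ie^{bu}\,du=p\,e^{bm+\psi(bp)}. \tag{13}$$

*For $z>0$, we have $2\psi(z)<h(z)<3\psi(z)$ and*

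$$h(z)=\max_{p\in[0,1]}\{\log(1-p+pe^z)-pz\}. \tag{14}$$

*Proof.* We have $\psi(z)=\log\mathbb Ee^{zU}$ for $U$ uniform on $[-\frac12,\frac12]$. This gives the claims about $\psi$ and (13). Both $\psi$ and $z\psi'$ increase, so $h=(z\psi)'$ increases and $z\psi$ is convex.

Strict convexity and $\psi(0)=0$ give $z\psi'>\psi$. Euler's product for $\sinh$ gives $\psi(z)=\sum_k\log(1+c_kz^2)$ with $c_k>0$. Since $v/(1+v)<\log(1+v)$ for $v>0$, it follows that $z\psi'<2\psi$.

The concave function in (14) is stationary at $p=\frac1z-\frac1{e^z-1}=\frac12-\psi'(z)\in(0,1)$. Its value there is $\log\frac{e^z-1}{z}+\frac z{e^z-1}-1=h(z)$. □

**Lemma 2** (Population IPO; Azar et al., 2023)**.** *Suppose pairs are drawn independently from a full-support policy $q$ and labelled by $\mathcal P$. Then the IPO loss with reference $G(g)$ has the unique minimizer $G(w_q+g)$.*

*Proof.* Put $\delta=\log(\pi/G(g))$. The loss at a prompt is $\mathbb E(\delta(y^w)-\delta(y^l)-b/2)^2$. We have $\mathbb E(\delta(y^w)-\delta(y^l))^2=2\operatorname{Var}_q\delta$. Since $\mathbb E_qw_q=\frac12$, we also have $\mathbb E[\delta(y^w)-\delta(y^l)]=4\operatorname{Cov}_q(\delta,w_q)$. The loss is therefore $2\operatorname{Var}_q(\delta-bw_q)$ plus a constant. □

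**Thresholds and intervals.** For a ranking $1\succ\dots\succ N$, define the thresholds $r^j_i=\mathbf 1[i\le j]$ for $j=0,\dots,N$. Their convex hull is exactly the set of admissible utilities. Given a policy $\pi$, let $H_j=\sum_{i\le j}\pi_i$, let $I_i=[H_{i-1},H_i]$, and let $m_i$ be the midpoint of $I_i$. Then $\sum_i\pi_im_i=\frac12$, and the win rate under this ranking is $w_\pi(i)=1-m_i$.

## C PROOFS FOR SECTION 3

### C.1 The Minimax Policy (Proposition 1)

*Proof.* **Part 1.** Use the intervals of $\pi^\circ$. Inverting (4) and applying (13) to $I_i$ and to $[0,1]$ gives

$$\mu_i=\frac{\int_{I_i}e^{bu}\,du}{\int_0^1e^{bu}\,du}=\pi_i^\circ\exp\Big(b\big(m_i-\tfrac12\big)+\psi(b\pi_i^\circ)-\psi(b)\Big). \tag{15}$$

Averaging $\log(\pi_i^\circ/\mu_i)$ under $\pi^\circ$ proves the identity (5). Denote its value by $v$.

By (4), $\Phi(r^j)=\mathbb E_{\pi^\circ}r^j$ for every $j$. Since $\Phi$ is convex,

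$$\Phi(r)\le\mathbb E_{\pi^\circ}r\qquad\text{for every admissible }r. \tag{16}$$

The regret of $\pi$ under reward $r$ is $\mathrm{Reg}_r(\pi)=\Phi(r)-\mathbb E_\pi r+\beta\,\mathrm{KL}(\pi\|\mu)$. Hence $\mathrm{Reg}_r(\pi^\circ)\le v$, with equality at every threshold.

For the lower bound, define

$$\bar r_i=1-\beta\log\Big(\frac1{\pi_i^\circ}\int_{I_i}e^{bu}\,du\Big)\in(1-H_i,\,1-H_{i-1}).$$

This vector is strictly decreasing and lies in $[0,1]^N$, so $\bar r=\sum_jp_jr^j$ for a probability vector $p$. By (15), $G(\bar r)=\pi^\circ$. A difference of regrets is affine in the reward. Thus, for every $\pi$, (10) gives

$$\sum_jp_j\,\mathrm{Reg}_{r^j}(\pi)=v+\mathrm{Reg}_{\bar r}(\pi)-\mathrm{Reg}_{\bar r}(\pi^\circ)=v+\beta\,\mathrm{KL}(\pi\|\pi^\circ). \tag{17}$$

The law of an order-only method's output does not depend on $j$. Taking expectations in (17) proves the lower bound and uniqueness.

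The bound also holds if labels reveal ties. The rewards $(1-\tau)r^j+\tau\bar r$ have no ties, and their regrets converge to those of $r^j$, uniformly in $\pi$, as $\tau\downarrow0$.

**Part 2.** The function $p\mapsto p\,\psi(bp)$ is convex by Lemma 1. Hence every $\pi\in\Delta(\mathcal Y)$ satisfies

$$\sum_i\pi_i\,\psi(b\pi_i)\ge\psi(b/N), \tag{18}$$

with equality for the uniform distribution. By (15), $\pi^\circ$ is uniform when $\mu_i\propto e^{bi/N}$.

**Part 3.** Use the responses $\mathcal Y\times\{1,\dots,n\}$ with reference $\pi_{\rm ref}\otimes\mu$, where $\mu_i\propto e^{bi/n}$. Let $\Omega$ act on the first marginal. Rank by copy index first, and let the reward be the threshold $r^j$ applied to that index.

Relative entropy to a product measure is at least the sum of the marginal relative entropies, with equality for product policies. Therefore $\max J$ is the sum of the two marginal optima. The regret of any policy is then at least the prompt-averaged regret of its copy-index marginal. By (17) and part 2, the average of this quantity over $j\sim p$ is at least $\Gamma_n$. □

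### C.2 The Error of the Win Rate (Lemma 3)

**Lemma 3.** *Fix a prompt, a population of annotators and a full-support policy $\pi$. Define*

$$F(y)=\exp\Big(b\big[r_{\mathcal D}(y)-w_\pi(y)-\mathbb E_\pi r_{\mathcal D}+\tfrac12\big]+\psi(b\pi(y))-\psi(b)\Big).$$

*Then $\mathbb E_\pi F\le1$, and $F(y)\le1+b$ for every $y$.*

*Proof.* The bracket is the average over annotators of the same expression formed from their own utilities and rankings. For a fixed ranking, it is affine in the utility. By convexity of the exponential, it suffices to prove both claims for one annotator with utility $r^j$.

In that case $\mathbb E_\pi r^j=H_j$ and $w_\pi(i)=1-m_i$. Let $I_i'$ be the translate of $I_i$ by $r_i^j-H_j$. The bracket equals the midpoint of $I_i'$ minus $\frac12$, so (13) gives

$$\pi_iF(i)=\frac{\int_{I_i'}e^{bu}\,du}{\int_0^1e^{bu}\,du}.$$

The intervals $I_i'$ with $i>j$ tile $[0,1-H_j]$, and those with $i\le j$ tile $[1-H_j,1]$. Summing over $i$ gives $\mathbb E_\pi F=1$. Since $I_i'\subseteq[0,1]$ has length $\pi_i$,

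$$F(i)\le\frac{be^b}{e^b-1}=b+\frac b{e^b-1}\le1+b.\qquad\square$$

### C.3 Regret and Convergence of the Scheme (Proposition 2)

*Proof.* Write $s(\pi)=w_\pi+r_\Omega(\pi)-c\beta\psi(b\pi)$. All iterates have full support, and $\pi_t^*=G(s(\pi_t))$ by Lemma 2.

**Regret.** Fix a round and a prompt, and drop the index $t$. Put

$$f=r_{\mathcal D}+r_\Omega(\pi)-s(\pi)=r_{\mathcal D}-w_\pi+c\beta\psi(b\pi).$$

Because $\mathbb E_\pi w_\pi=\frac12$ and $\psi\ge0$, the function $F$ of Lemma 3 satisfies

$$e^{b(f-\mathbb E_\pi f)}\le F\cdot\exp\Big(\psi(b)-c\sum_y\pi(y)\psi(b\pi(y))\Big)\le F\,e^{b\Gamma}.$$

The last step uses (18) when $c=1$. Lemma 3 and $F\ge0$ also give

$$\mathbb E_{\pi^*}F\le1+\tfrac{1+b}2\|\pi^*-\pi\|_1 .$$

Substituting both bounds into (11),

$$\beta\,\mathrm{KL}\big(\pi\|G(r_{\mathcal D}+r_\Omega(\pi))\big)\le\beta\,\mathrm{KL}(\pi\|\pi^*)+\Gamma+\tfrac{1+\beta}2\|\pi^*-\pi\|_1 .$$

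Averaging over prompts and applying (12) and Pinsker's inequality proves (6).

**Monotonicity and smoothness.** We claim that

$$\langle s(\pi)-s(\nu),\pi-\nu\rangle\le0,\qquad\|s(\pi)-s(\nu)\|\le(L+2)\,d(\pi,\nu). \tag{19}$$

Consider the three terms of $s$ in turn.

- The matrix $\mathcal P-\frac12$ is antisymmetric with entries in $[-\frac12,\frac12]$. The win rate therefore contributes zero to the pairing and at most $d(\pi,\nu)$ to the norm.
- By Assumption 1, $r_\Omega$ contributes a nonpositive amount to the pairing and at most $L\,d(\pi,\nu)$ to the norm.
- The map $p\mapsto-c\beta\psi(bp)$ is nonincreasing and $\frac12$-Lipschitz. It contributes a nonpositive amount to the pairing and at most $\frac12d(\pi,\nu)$ to the norm.

This proves (19).

**One-round improvement.** Write $\pi,\pi^*,\nu,\alpha,k$ for the quantities at round $t$, and $\pi_+,k_+$ for those at round $t+1$. Put $\eta=\varepsilon/\beta$ and $\delta=s(\pi_+)-s(\pi)$. By (11), convexity of KL and Hoeffding's lemma,

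$$k_+\le(1-\alpha)k+\alpha\eta+b\langle\delta,\pi^*-\pi_+\rangle+\tfrac18b^2\|\delta\|^2 .$$

The difference $\nu-\pi_+$ is a nonnegative multiple of $\pi_+-\pi$, so (19) gives $\langle\delta,\nu-\pi_+\rangle\le0$. Hence

$$\langle\delta,\pi^*-\pi_+\rangle\le\langle\delta,\pi^*-\nu\rangle\le\tfrac12\|\delta\|\sqrt{2\eta}.$$

By (19), the triangle inequality through $\pi^*$ and Pinsker's inequality,

$$b\|\delta\|\le\sqrt M\,\alpha\,d(\pi,\nu)\le\alpha\sqrt{2M}\,(\sqrt k+\sqrt\eta).$$

Combining the three displays,

$$k_+\le(1-\alpha)k+\alpha\eta+\alpha\sqrt M\,(\sqrt{k\eta}+\eta)+\tfrac12\alpha^2M(k+\eta).$$

Now use $\sqrt{Mk\eta}\le k/4+M\eta$ and $M\ge1$. Whenever $\alpha\le1/(2M)$, we obtain

$$k_+\le(1-\alpha/2)\,k+4M\alpha\eta. \tag{20}$$

**Conclusion.** Equation (20) says that $k_+-8M\eta\le(1-\alpha/2)(k-8M\eta)$. By (11), $k_0\le b\|s(\pi_{\rm ref})\|\le b(2+\|r_\Omega(\pi_{\rm ref})\|)$. Iterating with $\alpha=1/(2M)$ proves (7). For vanishing steps, (20) holds from some round onward, and $\sum_t\alpha_t=\infty$ gives the last claim. □

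Corollary 1 follows from parts 1 and 2 of Proposition 1, together with Proposition 2 at $\varepsilon=0$ and $T\to\infty$.

## D PROOFS FOR SECTION 4

### D.1 Fixed Comparisons (Proposition 3)

*Proof.* Let $f=r_{\mathcal D}-\hat r$, and define $R(\nu)=\beta\log\mathbb E_\nu e^{bf}-\mathbb E_\nu f$. Bounding the exponential by its chord over the range of $f$ and applying (14) gives

$$R(\nu)\le\beta h(b\operatorname{osc}f).$$

Equality holds for some $\nu$ supported on a maximizer and a minimizer of $f$. Full-support policies therefore approach the bound.

**Upper bound in (8).** The first-order condition for $\hat\pi$ is $\hat\pi=G(\hat r+r_\Omega(\hat\pi))$. By (11) and (12), $\mathrm{Reg}(\hat\pi)\le R(\hat\pi)$.

**Lower bound in (8).** Given a full-support $\nu$, put $g=\beta\log(\nu/\pi_{\rm ref})-\hat r$. For the affine objective $\Omega(\pi)=\mathbb E_\pi g$, we have $\hat\pi=\nu$. Equality holds in (12), so $\mathrm{Reg}(\hat\pi)=R(\nu)$.

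To obtain a reliability objective, take $\phi=\frac12-\tau g$ and $\lambda=2/\tau$. For small $\tau>0$, the feature lies in $[0,1]$, and

$$\Omega_\tau(\pi)=-\frac1{4\tau}+\mathbb E_\pi g-\tau(\mathbb E_\pi g)^2 .$$

Up to its constant term, this converges uniformly to $\mathbb E_\pi g$ as $\tau\downarrow0$. The limiting problem has a unique maximizer on a compact set. Hence the maximizers converge to $\nu$, and their regrets converge to $R(\nu)$.

**The best $\hat r$.** Since $h$ is increasing, (9) follows once we show that

$$\min_{\hat r}\max_{r}\operatorname{osc}(r-\hat r)=1-\frac1N,$$

where $r$ ranges over admissible utilities. If $\hat r_j-\hat r_{j+1}\le1/N$ for some $j$, then $r=r^j$ gives oscillation at least $1-1/N$. Otherwise $\hat r_1-\hat r_N>1-1/N$, and $r=0$ does so. Conversely, take $\hat r_i=-i/N$, which IPO on uniformly drawn pairs produces up to a constant. For $i<j$,

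$$(r_i-\hat r_i)-(r_j-\hat r_j)=r_i-r_j-\frac{j-i}N\in\Big[-1+\frac1N,\ 1-\frac1N\Big].$$

For $\hat r=0$, the largest oscillation is one. The comparison with $\Gamma_\infty$ is in Lemma 1. □

### D.2 Overshoot of Combined-Score IPO (Proposition 4)

*Proof.* **Instance.** Since $b\ge16$, the integer $n=\lfloor b-4\log b-3\rfloor$ is positive. There is one response at each level $j=0,\dots,n-1$, and a group $K$ of $\lceil b\rceil$ responses at level $n$. Before normalization, the reference gives weight $e^{-j}$ to level $j$, shared equally within $K$.

Take orthonormal embeddings, so that $\Omega(\pi)=-\frac\lambda2\sum_y\pi(y)^2$ and $r_\Omega(\pi)=-\lambda\pi$. Let $0<\lambda\le\beta/(2n+1)$, and let $r_{\mathcal D}$ equal $2\lambda$ times the level.

The combined score has oscillation at most $(2n+1)\lambda\le\beta$. It ranks higher levels first, and within $K$ it ranks less probable responses first. The function $\mathbb E_\pi r_{\mathcal D}+\Omega(\pi)$ also varies by at most $\beta$. Hence $\mathrm{Reg}(\pi_{\rm ref})\le\beta$, and comparison with $\pi_{\rm ref}$ gives

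$$\mathrm{Reg}(\pi)\ge\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})-\beta. \tag{21}$$

**Two bounds on the inner solution.** By Lemma 2, $\pi_t^*(y)\propto\pi_{\rm ref}(y)e^{-bm_t(y)}$. Here $m_t(y)$ is the $\pi_t$-mass ranked above $y$, plus $\pi_t(y)/2$.

Fix $j<n$. Every response $y$ at level $j+1$ has $m_t(y)\le m_t(j)-\pi_t(j)/2$. Comparing the total weights of the two levels gives

$$\pi_t^*(j)\le e^{1-b\pi_t(j)/2}. \tag{22}$$

The top-ranked response is the least probable member of $K$, so its mass is at most $1/b$. Its unnormalized weight in $\pi_t^*$ is therefore at least $e^{-n-1/2}/\lceil b\rceil\ge e^{-n}/(2b)$. With $S_{t,j}=\sum_{i\le j}\pi_t(i)$, we have $m_t(j)\ge1-S_{t,j}$. Thus

$$\pi_t^*(j)\le2b\,e^{\,n-j-b+bS_{t,j}}. \tag{23}$$

**A fact about damped updates.** Let $a\ge0$, and suppose that for all large $t$, $\pi_t(j)>a$ implies $\pi_t^*(j)\le a$. Then $z_t=(\pi_t(j)-a)_+$ eventually satisfies

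$$z_{t+1}\le\max\{(1-\alpha_t)z_t,\ \alpha_t\}.$$

The step conditions force $z_t\to0$, so $\limsup_t\pi_t(j)\le a$.

**The lower levels empty.** Take $a=2(\log b)/b$. If $\pi_t(j)>a$, then (22) gives $\pi_t^*(j)\le e/b\le a$. Hence $\limsup_t\pi_t(j)\le2(\log b)/b$ for every $j<n$.

We now show by induction on $j$ that $\limsup_t\pi_t(j)\le e^{-j}/(2b)$. Suppose this holds at all levels below $j$. Since $\sum_{i\ge0}e^{-i}<2$, we have $bS_{t,j}\le1+2\log b$ for all large $t$. For those $t$, (23) and $e^{n-b}\le e^{-3}b^{-4}$ give

$$\pi_t^*(j)\le2e\,b^3e^{n-b}e^{-j}\le\frac{2e^{-2}}b\,e^{-j}\le\frac{e^{-j}}{2b}.$$

The fact about damped updates completes the induction. Summing over the levels gives $\liminf_t\pi_t(K)\ge1-1/b$.

**Regret.** We have $\pi_{\rm ref}(K)\le e^{-n}$. Data processing for the event $K$ gives $\mathrm{KL}(\pi_t\|\pi_{\rm ref})\ge n\,\pi_t(K)-\log2$. Since $n\le b$, the lower limit of this quantity is at least $n-2$. By (21),

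$$\liminf_t\mathrm{Reg}(\pi_t)\ge\beta(n-3)\ge1-\beta(4\log b+7).\qquad\square$$

### D.3 The Optimal Comparison-Site Rule (Proposition 5)

*Proof.* Let $Q(\pi)=\langle r_{\mathcal D},\pi\rangle+\Omega(\pi)$, and let $s_t=r_{\mathcal D}+r_\Omega(\pi_t)$ be its gradient at $\pi_t$. Let $\pi^\star$ maximize $J$, and put $e_t=J(\pi^\star)-Q(\pi_t)$.

At each prompt, $s_t$ is an admissible utility for its own ranking, up to an additive constant. Such a constant shifts both sides of (16) equally. Hence (16) and (10) give

$$\langle s_t,\pi_t^\circ\rangle\ge\mathbb E_x\Phi(s_t)\ge\langle s_t,\pi^\star\rangle-\beta\,\mathrm{KL}_\rho(\pi^\star\|\pi_{\rm ref}).$$

By concavity of $Q$, it follows that $\langle s_t,\pi_t^\circ-\pi_t\rangle\ge e_t$.

Integrating the bound of Assumption 1 along the update, and using $d(\pi_t^\circ,\pi_t)\le2$, gives

$$Q(\pi_{t+1})\ge Q(\pi_t)+\alpha_t\langle s_t,\pi_t^\circ-\pi_t\rangle-L\alpha_t^2 .$$

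Thus $e_{t+1}\le(1-\alpha_t)e_t+L\alpha_t^2$. Since $\alpha_0=1$, we have $e_1\le L\le 4L/3$. If $e_t\le4L/(t+2)$, then

$$e_{t+1}\le\frac{4L(t+1)}{(t+2)^2}\le\frac{4L}{t+3}.$$

Finally, $\pi_T$ is a mixture of $\pi_0^\circ,\dots,\pi_{T-1}^\circ$. By Proposition 1, each of these satisfies $\beta\,\mathrm{KL}_\rho(\pi_t^\circ\|\pi_{\rm ref})\le\Gamma_N$, and by convexity so does $\pi_T$. Therefore

$$\mathrm{Reg}(\pi_T)=e_T+\beta\,\mathrm{KL}_\rho(\pi_T\|\pi_{\rm ref})\le\frac{4L}{T+2}+\Gamma_N.\qquad\square$$
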